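\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\sspa}{\mathbb{S}}
\newcommand{\aspa}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pibs}{{\bar\pi^*}}
\newcommand{\rrel}{R^{\mathrm{rel}}}

\title{A Short Proof of the $O(1/N)$ Optimality Gap in Average-Reward Weakly-Coupled MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
We consider average-reward weakly-coupled Markov decision processes, in which $N$ identical arms compete for several budgets at every step.
Hong, Zhang, Xie, Chen, and Wang proved that their two-set policy has an $O(1/N)$ optimality gap under aperiodic unichain, non-degeneracy, and local stability assumptions.
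Their proof is a drift analysis of two composite Lyapunov functions.
We give an elementary proof for the same policy under the same assumptions.
The key observation is that the locally controlled set of arms grows by itself: local stability creates slack proportional to its size, and the policy must spend this slack on new arms.
The set therefore covers all arms after a bounded number of low-noise steps, and a one-step variance bound is the only probabilistic estimate needed.
The argument also gives a finite-time bound and allows a constant tolerance in the selection of the set.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
In a weakly-coupled Markov decision process (WCMDP), a controller operates $N$ small MDPs, called \emph{arms}, that interact only through budgets on their total costs.
Restless bandits \cite{Whittle} are the case of two actions and one budget.
A policy is judged by its \emph{optimality gap}, the long-run reward per arm that it loses against the best policy.

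For restless bandits, the gap can be exponentially small in $N$.
Gast, Gaujal, and Yan \cite{GGYwhittle,GGYlp} showed this for non-degenerate instances with a uniform global attractor.
Hong, Xie, Chen, and Wang \cite{TwoSet} introduced the two-set policy, for which local stability can replace the attractor condition.
For general WCMDPs, the known gaps were $o(1)$ \cite{GA} and $O(1/\sqrt N)$ \cite{ZHW} until Hong, Zhang, Xie, Chen, and Wang \cite{Source} extended the two-set policy and proved an $O(1/N)$ gap.

The proof in \cite{Source} has two layers.
The first combines two weighted norms and a set-size penalty into a Lyapunov function.
Its drift and tail bounds rest on lemmas about concentration, non-shrinking, and coverage, and on an exact cancellation among the terms produced by set updates.
The second layer truncates this function, adds a linear correction, and carries out another drift analysis.

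This paper proves the same theorem without either layer.
In their place we use one deterministic inequality about maximal sets, applied to two test sets.
All lemmas are proved here, and the only fact about Markov chain mixing that we use is the convergence of a finite aperiodic unichain to its stationary distribution.

\subsection{Technical insight}
The policy applies a locally linear control to a set $D_t$ of arms whose empirical distribution is within a fixed radius of the optimal distribution $\mu^*$.
It chooses $D_t$ essentially as large as possible, and it steers a second set $F_t$ toward $\mu^*$.
In \cite{Source,TwoSet}, progress in the size of $D_t$ is charged to the mixing of $F_t$.
One must then follow both sets while arms move between them and $F_t$ shrinks to nothing.

Our observation is that $F_t$ is needed only to get started.
One step of the local control pulls the distribution of $D_t$ strictly inside the allowed radius.
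This leaves room for a number of extra arms proportional to $|D_t|$, \emph{whatever their states are}.
By maximality, $|D_t|$ is multiplied by a constant factor at every step until it reaches $N$.

This growth beats the noise as soon as $D_t$ holds a small constant fraction of the arms.
Before that, $F_t$ is easy to analyze, because a small $D_t$ leaves it almost unchanged.
It mixes in bounded time, after which a small $D_t$ cannot be maximal.
Hence all arms are under the linear control after a bounded number of low-noise steps, and the theorem follows from a linear recursion for the mean.

\subsection{Additional related work}
Several ingredients have earlier sources.
Concentration over a fixed time window, followed by the use of local linearity in expectation, is the scheme of Gast, Gaujal, and Yan \cite{GGYwhittle}.
They assume the global attraction that we have to prove.
The principle that a maximal set has almost no slack, so that contraction makes it expand, underlies the set-expansion policy of \cite{Focus}.
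Yan \cite{Yan} analyzes the deterministic align-and-steer rule over windows of bounded length, with all progress coming from the steered arms.

The policy and the routine estimates in Lemmas~\ref{lem:basic} and~\ref{lem:noise} are from \cite{Source}, up to minor changes of form.
That paper also uses contraction to keep $D_t$ feasible, bounds the turnover of $F_t$, and tests maximality against $D_t\cup F_t$.
To our knowledge, the geometric growth of $D_t$ and the resulting reduction of $F_t$ to a start-up role are new.
Drift inequalities remain useful for other purposes, such as the learning guarantees of Wu et al.\ \cite{WZWX}, which we do not address.

\section{Problem formulation}
We use the model of \cite{Source}.
The arms are indexed by $[N]$ and have a common finite state space $\sspa$, finite action space $\aspa=\{0,\dots,|\aspa|-1\}$, kernel $P(s,a,s')$, and reward $r(s,a)$.
Let $r_{\max}=\max_{s,a}|r(s,a)|$.
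Arm $i$ has state $S_t(i)$ and action $A_t(i)$ at time $t$.
Let $\mathcal H_t$ be the history up to and including the actions at time $t$.
Given $\mathcal H_t$, the next states are independent with laws $P(S_t(i),A_t(i),\cdot)$.

There are $K$ cost functions $c_k\colon\sspa\times\aspa\to[0,1]$ with $c_k(\cdot,0)=0$, and budget levels $\alpha_k\in(0,1)$.
A policy must satisfy $\sum_i c_k(S_t(i),A_t(i))\le\alpha_kN$ for all $t$ and $k$.
From the initial state vector $\bm S_0$, a policy $\pi$ earns
\[
R(\pi,\bm S_0)=\lim_{n\to\infty}\frac1{nN}\sum_{t=0}^{n-1}\sum_{i\in[N]}\E\,r(S_t(i),A_t(i))
\]
when the limit exists.
The optimal reward $R^*(N,\bm S_0)$ is the supremum of the corresponding $\liminf$ over policies, and the optimality gap is $R^*(N,\bm S_0)-R(\pi,\bm S_0)$.

\paragraph*{Scaled counts and notation}
Vectors are rows, $e_s$ is the point mass at $s$, and $\bm 1$ is the all-one vector.
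For $B\subseteq[N]$, put $m(B)=|B|/N$.
The vector $X_t(B)$ lists the number of arms of $B$ in each state, divided by $N$.
The vector $Y_t(B)$ does the same for state-action pairs.
The stochastic matrix $\mathcal P$ has entries $\mathcal P_{(s,a),s'}=P(s,a,s')$.
Recall that right multiplication by a stochastic matrix does not increase $\norm{\cdot}_1$.

\subsection{LP relaxation and assumptions}
Let $\rrel$ be the maximum of $\sum_{s,a}r(s,a)y(s,a)$ over distributions $y$ on $\sspa\times\aspa$ such that
\[
\sum_{s,a}c_k(s,a)y(s,a)\le\alpha_k\quad(k\in[K]),
\qquad
(y\mathcal P)(s)=\sum_a y(s,a)\quad(s\in\sspa).
\]
Under any policy, every limit point of the time averages of $\E Y_t([N])$ satisfies these constraints.
Thus $R^*(N,\bm S_0)\le\rrel$.

Fix an optimal solution $y^*$.
Let $\mu^*(s)=\sum_a y^*(s,a)$ and $S^\emptyset=\{s:\mu^*(s)=0\}$.
The single-armed policy $\pibs$ is uniform on $\aspa$ at states in $S^\emptyset$, and $\pibs(a\mid s)=y^*(s,a)/\mu^*(s)$ elsewhere.
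Its transition matrix $P_\pibs$ satisfies $\mu^*P_\pibs=y^*\mathcal P=\mu^*$.

\begin{assumption}[Aperiodic unichain]\label{as:unichain}
The eigenvalue $1$ of $P_\pibs$ is simple, and the rest of the spectrum lies in the open unit disk.
\end{assumption}

It follows that every row of $P_\pibs^\ell$ tends to $\mu^*$ as $\ell\to\infty$.
We measure the deviation of a set of arms from $\mu^*$ by
\begin{equation}\label{eq:Z}
Z_t(B)=X_t(B)-m(B)\mu^*=\frac1N\sum_{i\in B}\bigl(e_{S_t(i)}-\mu^*\bigr).
\end{equation}
Adding or removing one arm changes $Z_t(B)$ by at most $2/N$ in $\norm{\cdot}_1$.

\section{Two-set policy}
This section restates the policy of \cite{Source}.
Our $D_t$, $F_t$, $G$, and $\tau$ are called $D_t^{\mathrm{LP}}$, $D_t^{\pibs}$, $C^+_\sspa$, and $\epsilon_N^{\mathrm{rd}}$ there.

\subsection{Fixed-ratio control}
The first subroutine draws the action of each arm $i$ in a given set independently from $\pibs(\cdot\mid S_t(i))$.

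\subsection{LP fixed-point}

\subsubsection{Non-degeneracy and local stability}
Let $\mathcal K^*$ be the set of budgets that are tight at $y^*$, and let $\mathcal U^*=\{(s,a):s\notin S^\emptyset,\ y^*(s,a)=0\}$.
Given a distribution $x$ on $\sspa$, consider the equations
\begin{equation}\label{eq:system}
\begin{aligned}
&y(s,a)=0, && (s,a)\in\mathcal U^*,\\
&y(s,0)=\dots=y(s,|\aspa|-1), && s\in S^\emptyset,\\
&\textstyle\sum_{s,a}c_k(s,a)y(s,a)=\alpha_k, && k\in\mathcal K^*,\\
&\textstyle\sum_a y(s,a)=x(s), && s\in\sspa.
\end{aligned}
\end{equation}
In matrix form they read $yC^*=(0,0,(\alpha_k)_{k\in\mathcal K^*},x)$.

\begin{assumption}[Non-degeneracy]\label{as:rank}
The columns of $C^*$ are linearly independent.
\end{assumption}

Fix a left inverse of $C^*$ and let $G$ consist of its last $|\sspa|$ rows, so that $GC^*=(0,0,0,I)$.
Since $y^*$ solves \eqref{eq:system} at $x=\mu^*$, a solution for general $x$ is
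\[
y_x=y^*+(x-\mu^*)G.
\]

\begin{assumption}[Local stability]\label{as:stable}
The matrix $\Phi=G\mathcal P-\bm 1^\top\mu^*G\mathcal P$ has spectral radius below $1$.
\end{assumption}

\subsubsection{The subroutine}
By Assumption~\ref{as:stable}, the series $U=\sum_{j\ge0}\Phi^j(\Phi^\top)^j$ converges, and $U\succeq I$.
Write $\norm{v}_U=(vUv^\top)^{1/2}$, and likewise for $U^{-1}$.
Let $g_{s,a}$ be the transpose of column $(s,a)$ of $G$.
Define the positive constants
\[
\epsilon=\min\Bigl\{\min_{y^*(s,a)>0}y^*(s,a),\
\min_{k\notin\mathcal K^*}\frac{\alpha_k-\sum_{s,a}c_k(s,a)y^*(s,a)}{|\sspa||\aspa|}\Bigr\},
\qquad
\eta=\frac{\epsilon}{\max_{s,a}\norm{g_{s,a}}_{U^{-1}}},
\]
where an empty minimum is $+\infty$.
The \emph{slack} of a set $B$ at time $t$ is
\[
\delta_t(B)=\eta\,m(B)-\norm{Z_t(B)}_U,
\]
and $B$ is \emph{feasible} at time $t$ if $\delta_t(B)\ge0$.

On a nonempty feasible set $B$, the \emph{LP fixed-point} subroutine computes $x=X_t(B)/m(B)$.
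For every $s$ and every $a\ne0$, it gives action $a$ to $\lfloor |B|\,y_x(s,a)\rfloor$ arms of $B$ in state $s$.
The other arms of $B$ get action $0$.
On the empty set it does nothing.

\subsubsection{Linear dynamics and feasibility}
For any set $B$, whichever actions its arms take, define the residual
\[
\Delta_t(B)=Y_t(B)-m(B)y^*-Z_t(B)G.
\]
The entries of $Z_t(B)$ sum to zero, so $Z_t(B)G\mathcal P=Z_t(B)\Phi$.
Since $y^*\mathcal P=\mu^*$, every set $B$ determined by $\mathcal H_t$ satisfies
\begin{equation}\label{eq:mean}
\E[Z_{t+1}(B)\mid\mathcal H_t]=\bigl(Y_t(B)-m(B)y^*\bigr)\mathcal P=Z_t(B)\Phi+\Delta_t(B)\mathcal P.
\end{equation}
Set $\kappa=\norm{U}_2^{1/2}\ge1$, $\rho=1-1/(2\kappa^2)\in[1/2,1)$, and $b=2|\sspa||\aspa|$.

\begin{lemma}[Basic properties]\label{lem:basic}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Every $v\in\mathbb R^{\sspa}$ satisfies $\norm{v}_U\le\kappa\norm{v}_1$ and $\norm{v\Phi}_U\le\rho\norm{v}_U$.
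\item LP fixed-point can be executed on any feasible set $B$. It then uses at most $\alpha_k|B|$ of each budget $k$, and $\norm{\Delta_t(B)}_1\le b/N$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:general}.

\subsection{Two-set policy and feasibility}
Let $\beta=\min_k\alpha_k$ and fix a tolerance $\tau\ge0$, which may depend on $N$.
A feasible set $D$ is \emph{$\tau$-maximal} at time $t$ if every $B\supseteq D$ with $\delta_t(B)\ge\tau$ has $m(B)\le m(D)+\tau$.
Starting from $D_{-1}=F_{-1}=\emptyset$, the policy does the following at each time $t$.
\begin{enumerate}[label=(P\arabic*),leftmargin=3em]
\item If $[N]$ is feasible, set $D_t=[N]$. Otherwise choose a $\tau$-maximal feasible set $D_t$, subject to $D_t\supseteq D_{t-1}$ whenever $\delta_t(D_{t-1})\ge0$.
\item Choose $F_t\subseteq[N]\setminus D_t$ of size $\lfloor\beta(N-|D_t|)\rfloor$ that either contains or is contained in $F_{t-1}\setminus D_t$.
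\item Run LP fixed-point on $D_t$ and fixed-ratio control on $F_t$. Give action $0$ to all other arms.
\end{enumerate}
These choices are always possible.
In (P1) one can take a largest feasible superset of $D_{t-1}$ or of $\emptyset$, and in (P2) one can trim or extend $F_{t-1}\setminus D_t$.
By Lemma~\ref{lem:basic}, the total cost of type $k$ is at most $\alpha_k|D_t|+|F_t|\le\alpha_kN$.

As in \cite{Source}, unspecified choices are uniformly random.
Then $(\bm S_t,D_t,F_t)$ is a finite Markov chain, so $R(\pi,\bm S_0)$ exists.
We make no other use of this convention.

\section{Optimality gap}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:unichain}--\ref{as:stable} hold, and let $\pi$ be the two-set policy.
There are constants $\tau_0,M>0$ such that, for all $N\ge1$, all tolerances $\tau\in[0,\tau_0]$, all $\bm S_0$, and all $t\ge0$,
\begin{equation}\label{eq:finite}
\norm{\E Y_t([N])-y^*}_1\le M\Bigl(\rho^t+\frac1N\Bigr).
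\end{equation}
In particular, if $\tau=O(1/N)$, then
\begin{equation}\label{eq:gap}
R^*(N,\bm S_0)-R(\pi,\bm S_0)\le\rrel-R(\pi,\bm S_0)=O(1/N).
\end{equation}
\end{theorem}

Statement \eqref{eq:gap} is the main theorem of \cite{Source}.
The finite-time bound \eqref{eq:finite} and the constant tolerance are by-products of our proof.

\section{Analysis of the two-set policy}
Throughout, Assumptions~\ref{as:unichain}--\ref{as:stable} are in force, and we write
\[
m_t=m(D_t),\qquad \omega=\tau+1/N.
\]
We state four lemmas and deduce the theorem from them.
The lemmas are proved in the appendices.

\subsection{One-step errors}
The deviations of the two sets from their linear dynamics are
\[
\xi_t=Z_{t+1}(D_t)-Z_t(D_t)\Phi,
\qquad
\zeta_t=Z_{t+1}(F_t)-Z_t(F_t)P_\pibs.
\]

\begin{lemma}[Second moments]\label{lem:noise}
For all $t\ge0$, we have $\E\bigl[\norm{\xi_t}_1^2+\norm{\zeta_t}_1^2\bigr]\le M_1/N$, where $M_1=|\sspa|(2+b^2)$.
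\end{lemma}

\subsection{Covering all arms}
The next three lemmas hold on every sample path.
The first is our only use of maximality.

\begin{lemma}[Slack bound]\label{lem:slack}
If $D_t\ne[N]$, then every $B\subseteq[N]$ satisfies
\[
\delta_t(B)<2\kappa\,m(D_t\setminus B)+3\kappa\omega.
\]
\end{lemma}

Testing this bound on the previous locally controlled set gives geometric growth.
Let $\gamma=(1-\rho)\eta/(6\kappa)$.

\begin{lemma}[Growth]\label{lem:growth}
If $\omega\le\gamma m_t$ and $\norm{\xi_t}_1\le\gamma m_t$, then $m_{t+1}\ge\min\{1,(1+\gamma)m_t\}$.
\end{lemma}

Testing it on the fixed-ratio set shows that the growth gets started.
Using Assumption~\ref{as:unichain}, fix an integer $\ell\ge1$ and then $\theta\in(0,1)$ with
\begin{equation}\label{eq:theta}
\max_s\norm{e_sP_\pibs^\ell-\mu^*}_1\le\frac{\eta\beta}{2\kappa},
\qquad
\theta=\frac{\eta\beta}{4\eta+24\kappa\ell}.
\end{equation}

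\begin{lemma}[Start-up]\label{lem:start}
If $\omega\le\theta$ and $\norm{\zeta_u}_1\le\theta$ for $t\le u<t+\ell$, then $m_u\ge\theta$ for some $u\in\{t,\dots,t+\ell\}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}
Fix an integer $J$ with $(1+\gamma)^J\theta\ge1$, and set
\[
T=\ell+J,\qquad h=\min\{1,\gamma\}\,\theta,\qquad \tau_0=h/2.
\]
These constants do not depend on $N$, $\tau$, or $\bm S_0$.
The left side of \eqref{eq:finite} is at most $2$, so the cases $t<T$ and $N<2/h$ are covered by taking $M$ large.
Assume from now on that $t\ge T$, $N\ge2/h$, and $\tau\le\tau_0$.
Then $\omega\le h$.

\emph{Step 1: $D_t=[N]$ with probability $1-O(1/N)$.}
Suppose that $\norm{\xi_u}_1\le h$ and $\norm{\zeta_u}_1\le h$ for $t-T\le u<t$.
Lemma~\ref{lem:start} gives a time $u_0\in[t-T,t-J]$ with $m_{u_0}\ge\theta$.
Since $h\le\gamma\theta$, Lemma~\ref{lem:growth} applies at $u_0$ and, by induction, at every later time before $t$.
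Therefore $m_t\ge\min\{1,(1+\gamma)^J\theta\}=1$.
A union bound over the $T$ steps, with Markov's inequality and Lemma~\ref{lem:noise}, now gives
\begin{equation}\label{eq:cover}
\mathbb P(D_t\ne[N])\le\frac{TM_1}{h^2N}.
\end{equation}

\emph{Step 2: a linear recursion for the mean.}
Put $\bar Z_t=\E Z_t([N])$ and $\bar\Delta_t=\E\Delta_t([N])$.
When $D_t=[N]$, Lemma~\ref{lem:basic}(ii) gives $\norm{\Delta_t([N])}_1\le b/N$.
In all cases, $\norm{\Delta_t([N])}_1\le2+2\max_s\norm{e_sG}_1$.
By \eqref{eq:cover}, there is a constant $M_2$ with $\norm{\bar\Delta_t}_1\le M_2/N$ for all $t\ge T$.

Taking expectations in \eqref{eq:mean} with $B=[N]$ yields $\bar Z_{t+1}=\bar Z_t\Phi+\bar\Delta_t\mathcal P$.
By Lemma~\ref{lem:basic}(i), $\norm{\bar Z_{t+1}}_U\le\rho\norm{\bar Z_t}_U+\kappa M_2/N$.
Iterating from $\norm{\bar Z_T}_U\le2\kappa$, we obtain
\[
\norm{\bar Z_t}_U\le2\kappa\rho^{t-T}+\frac{\kappa M_2}{(1-\rho)N}.
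\]
Since $\E Y_t([N])-y^*=\bar Z_tG+\bar\Delta_t$ and $G$ is a fixed matrix, \eqref{eq:finite} follows.

Finally, by \eqref{eq:finite}, the expected reward per arm at any time $t$ is within $r_{\max}M(\rho^t+1/N)$ of $\rrel$.
Averaging over time gives $\rrel-R(\pi,\bm S_0)\le r_{\max}M/N$.
If $\tau=O(1/N)$, then $\tau\le\tau_0$ for all large $N$, which proves \eqref{eq:gap}.
\hfill$\square$

\begin{thebibliography}{10}

\bibitem{Whittle}
P.~Whittle, ``Restless bandits: Activity allocation in a changing world,'' \emph{J. Appl. Probab.}, vol.~25A, pp.~287--298, 1988.

\bibitem{GGYwhittle}
N.~Gast, B.~Gaujal, and C.~Yan, ``Exponential convergence rate for the asymptotic optimality of Whittle index policy,'' arXiv:2012.09064, 2020.

\bibitem{GGYlp}
N.~Gast, B.~Gaujal, and C.~Yan, ``Linear program-based policies for restless bandits: Necessary and sufficient conditions for (exponentially fast) asymptotic optimality,'' \emph{Math. Oper. Res.}, vol.~49, pp.~2468--2491, 2024.

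\bibitem{TwoSet}
Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang, ``Achieving exponential asymptotic optimality in average-reward restless bandits without global attractor assumption,'' arXiv:2405.17882, 2024.

\bibitem{GA}
D.~Goldsztajn and K.~Avrachenkov, ``Asymptotically optimal policies for weakly coupled Markov decision processes,'' arXiv:2406.04751, 2024.

\bibitem{ZHW}
X.~Zhang, Y.~Hong, and W.~Wang, ``Projection-based Lyapunov method for fully heterogeneous weakly-coupled MDPs,'' in \emph{Advances in Neural Information Processing Systems}, 2025.

\bibitem{Source}
Y.~Hong, X.~Zhang, Q.~Xie, Y.~Chen, and W.~Wang, ``Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs,'' arXiv:2609.38132, 2026.

\bibitem{Focus}
Y.~Hong, Q.~Xie, Y.~Chen, and W.~Wang, ``Unichain and aperiodicity are sufficient for asymptotic optimality of average-reward restless bandits,'' \emph{Math. Oper. Res.}, doi:10.1287/moor.2024.0678; arXiv:2402.05689.

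\bibitem{Yan}
C.~Yan, ``An optimal-control approach to infinite-horizon restless bandits: Achieving asymptotic optimality with minimal assumptions,'' arXiv:2403.11913, 2024.

\bibitem{WZWX}
T.~Wu, M.~Zurek, W.~Wang, and Q.~Xie, ``Lyapunov-based sample complexity analysis for weakly-coupled MDPs,'' arXiv:2606.14095, 2026.

\end{thebibliography}

\appendices

\section{General lemmas on the subroutines}\label{app:general}

\subsection{Proof of Lemma~\ref{lem:basic} (basic properties)}
(i) We have $\norm{v}_U\le\kappa\norm{v}_2\le\kappa\norm{v}_1$.
The identity $U=I+\Phi U\Phi^\top$ gives
\[
\norm{v\Phi}_U^2=\norm{v}_U^2-\norm{v}_2^2\le(1-\kappa^{-2})\norm{v}_U^2\le\rho^2\norm{v}_U^2.
\]

(ii) We may assume $B\ne\emptyset$.
Feasibility means that $x=X_t(B)/m(B)$ satisfies $\norm{x-\mu^*}_U\le\eta$.
By Cauchy--Schwarz, every entry of $y_x-y^*$ then has absolute value at most $\epsilon$.
By the choice of $\epsilon$, the vector $y_x$ is nonnegative on the support of $y^*$ and meets the budgets outside $\mathcal K^*$.
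By \eqref{eq:system}, its other entries equal $0$ or $x(s)/|\aspa|$, it meets the budgets in $\mathcal K^*$, and its state marginal is $x$.

Thus $|B|y_x$ is a fractional assignment of the arms of $B$ with costs at most $\alpha_k|B|$.
The subroutine rounds it by moving fewer than $|\aspa|$ units in each state to the free action $0$.
This raises no cost and changes the assignment by at most $b$ in $\norm{\cdot}_1$.
The change is $NY_t(B)-|B|y_x=N\Delta_t(B)$.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:noise} (second moments)}
If a set $B$ is fixed and the next states of its arms are independent, then by \eqref{eq:Z} the coordinate variances of $Z_{t+1}(B)$ sum to at most $|B|/N^2\le1/N$.

Apply this to $D_t$, conditionally on $\mathcal H_t$.
By \eqref{eq:mean}, the conditional mean of $\xi_t$ is $\Delta_t(D_t)\mathcal P$, whose norm is at most $b/N$ by Lemma~\ref{lem:basic}(ii).
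Hence $\E\norm{\xi_t}_2^2\le1/N+b^2/N^2$.

Apply it next to $F_t$, conditionally on the history after the sets at time $t$ are chosen and before the actions are drawn.
The next states in $F_t$ are then independent with laws $P_\pibs(S_t(i),\cdot)$.
So $\zeta_t$ has conditional mean zero, and $\E\norm{\zeta_t}_2^2\le1/N$.
The lemma follows from $\norm{v}_1^2\le|\sspa|\norm{v}_2^2$.
\hfill$\square$

\section{Proofs of the sample-path lemmas}\label{app:path}

\subsection{Proof of Lemma~\ref{lem:slack} (slack bound)}
Suppose that $B$ violates the bound.
Form $B'$ by adding to $B$ the arms of $D_t\setminus B$ and then any $\lfloor N\tau\rfloor+1\le N\omega$ further arms, or all remaining arms if there are fewer.
By \eqref{eq:Z} and Lemma~\ref{lem:basic}(i), each added arm lowers the slack by at most $2\kappa/N$.
Hence
\[
\delta_t(B')\ge\delta_t(B)-2\kappa\,m(D_t\setminus B)-2\kappa\omega\ge\kappa\omega\ge\tau.
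\]
If $B'=[N]$, then (P1) gives $D_t=[N]$, contrary to the hypothesis.
Otherwise $B'\supseteq D_t$ and $m(B')>m_t+\tau$, contrary to the $\tau$-maximality of $D_t$.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:growth} (growth)}
Since $D_t$ is feasible at time $t$, we have $\norm{Z_t(D_t)}_U\le\eta m_t$.
Lemma~\ref{lem:basic}(i) and the identity $(1-\rho)\eta=6\kappa\gamma$ give
\[
\delta_{t+1}(D_t)\ge\eta m_t-\rho\eta m_t-\kappa\norm{\xi_t}_1\ge5\kappa\gamma m_t\ge0.
\]
Thus $D_{t+1}\supseteq D_t$ by (P1).
If $D_{t+1}\ne[N]$, then Lemma~\ref{lem:slack} at time $t+1$ with $B=D_t$ yields
\[
5\kappa\gamma m_t<2\kappa(m_{t+1}-m_t)+3\kappa\gamma m_t,
\]
that is, $m_{t+1}>(1+\gamma)m_t$.
\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:start} (start-up)}
Suppose that $m_u<\theta$ for all $u\in\{t,\dots,t+\ell\}$.

\emph{The fixed-ratio set barely changes.}
Let $t\le u<t+\ell$ and $d=\max\{|D_u|,|D_{u+1}|\}<\theta N$.
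The sizes of $F_u$ and $F_{u+1}$ both lie between $\lfloor\beta N\rfloor-d$ and $\lfloor\beta N\rfloor$, so they differ by at most $d$.
By (P2), either $F_u\setminus F_{u+1}\subseteq D_{u+1}$ or $F_{u+1}\setminus F_u=\emptyset$.
One of these two differences therefore has at most $d$ arms, and the other has at most $2d$.
So at most $3\theta N$ arms enter or leave the set.

\emph{The fixed-ratio set mixes.}
Write $w_u=Z_u(F_u)$.
By \eqref{eq:Z} and the preceding count,
\[
\norm{w_{u+1}-w_uP_\pibs}_1\le\norm{Z_{u+1}(F_{u+1})-Z_{u+1}(F_u)}_1+\norm{\zeta_u}_1\le7\theta.
\]
We iterate this bound, using that $P_\pibs$ is stochastic, and then apply \eqref{eq:Z} and \eqref{eq:theta}:
\[
\norm{w_{t+\ell}}_1\le\norm{w_tP_\pibs^\ell}_1+7\ell\theta\le\frac{\eta\beta}{2\kappa}+7\ell\theta.
\]

\emph{Its slack is then too large.}
We have $m(F_{t+\ell})\ge\beta(1-\theta)-1/N\ge\beta-2\theta$, since $1/N\le\omega\le\theta$.
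By the definition of $\theta$,
\[
\delta_{t+\ell}(F_{t+\ell})\ge\eta(\beta-2\theta)-\frac{\eta\beta}{2}-7\kappa\ell\theta=5\kappa\ell\theta\ge5\kappa\theta.
\]
However, $m_{t+\ell}<\theta<1$, so Lemma~\ref{lem:slack} with $B=F_{t+\ell}$ gives $\delta_{t+\ell}(F_{t+\ell})<2\kappa\theta+3\kappa\omega\le5\kappa\theta$.
This is a contradiction.
\hfill$\square$

\end{document}
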